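# Quantized Decentralized Gradient Descent Is Faster Exactly on Factor-Critical Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Quantized Decentralized Gradient Descent (QDGD) method, in which $n$ nodes minimize a sum of smooth and strongly convex functions by broadcasting randomly quantized iterates. Its best known mean squared error after $T$ iterations is of order $T^{-1/2}$. We ask which mixing matrix is best for this method when the weights may be negative and asymmetric, and find that the answer is governed by perfect matchings. With optimal weights and constant step-sizes, the worst-case error is $\Theta((\log T/T)^{3/5})$ if deleting any one node leaves a graph with a perfect matching, and $\Theta((\log T/T)^{1/2})$ otherwise. Thus a ring of 51 nodes has a better convergence exponent than the complete graph on 50 nodes. Symmetric or nonnegative weights never give the faster rate. For quadratic objectives with averaged iterates, the gap widens to $O(\log T/T)$ against $\Omega(T^{-1/2})$. We also classify graphs for matrix-valued weights in even dimension, and identify the quantity that replaces the spectral gap in the design of the weights.

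## I. Introduction

Many problems in estimation, control and machine learning require a network of agents to minimize a sum of privately held functions. Decentralized gradient descent [2], [3] does this by combining local gradient steps with averaging among neighbors. When bandwidth is scarce, the exchanged vectors must be quantized, and the quantization errors accumulate in the network average.

A standard remedy is to damp the averaging step [4]. The QDGD method of Reisizadeh, Mokhtari, Hassani and Pedarsani [1] does so, and attains mean squared error $O(T^{-\delta})$ for every $\delta<1/2$. With diminishing step-sizes, recursions of this type attain $O(T^{-1/2}\log^2T)$ [5] and $O(T^{-1/2})$ [6]. Recent analyses report the same exponent [7], [8]. The rate $O(1/T)$ of [9] assumes that the local functions share a minimizer.

Faster rates have been obtained by changing the recursion. A node can compensate for its own quantization error [10]. Primal-dual and gradient tracking methods attain $O(1/T)$ [11], [12], and compressing differences can give linear convergence [13]. QDGD needs no auxiliary variable, and a sender need not know how its message was distorted.

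In this paper we keep the recursion and study its mixing matrix. It is observed in [1] that the choice of weights trades mixing speed against quantization noise. This suggests a question: *what is the best mixing matrix for QDGD on a given graph, and what rate does it give?* One expects the weights to affect only the constant. We show that they affect the exponent.

Our main contribution is the exact optimal rate on every connected graph (Theorem 1). The exponent is $3/5$ if the graph is *factor-critical*, meaning that deleting any one node leaves a graph with a perfect matching. It is $1/2$ otherwise. The faster rate comes from weights that are nearly antisymmetric off the diagonal, so that the neighbors of a node cancel its quantization error among themselves. We extend the classification to matrix-valued weights (Theorem 2) and to averaged iterates (Theorem 3), and determine how the error depends on a fixed matrix (Theorem 4). To our knowledge, these are the first rates beyond $T^{-1/2}$ for this recursion with heterogeneous objectives, and the first lower bounds that are uniform over its weights.

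Several ingredients have precedents. Negative weights are known to improve the contraction factor of noiseless averaging [14]. Antisymmetric drifts accelerate diffusions [15], and the singular value gap used below is that of [16]. The link between skew-symmetric matrices and matchings is due to Tutte [17], and factor-critical graphs arise through it in antisymmetric Lotka–Volterra systems [18].

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\tau=(\log T)/T$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For a random vector $v$ stacked over the nodes, $\|v\|_{\rm r}=(\mathbb E\|v\|^2/n)^{1/2}$. Constants $c,C$, and those implicit in $O,\Omega,\Theta$, may depend on the graph, the dimension and the constants in the assumptions, but not on $T$.

**Paper Organization.** Section II sets up the problem and Section III constructs the weights. Section IV contains the main theorems. Section V treats the design of a fixed matrix, Section VI gives examples, and Section VII concludes. The remaining proofs are in the appendices.

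## II. Problem Formulation

Let $\mathcal G$ be a connected simple undirected graph on $[n]$, with $n\ge2$, and let $\mathcal N_i$ be the set of neighbors of node $i$. Node $i$ holds $f_i:\mathbb R^p\to\mathbb R$, and the nodes seek

$$x^*=\arg\min_{x\in\mathbb R^p}\sum_{i=1}^nf_i(x).\tag{1}$$

In QDGD, node $j$ sends the same random quantized vector $Q(x_{j,t})$ to all its neighbors. Starting from $x_{i,0}=0$, the nodes compute

$$x_{i,t+1}=(1-\varepsilon)x_{i,t}+\varepsilon w_{ii}x_{i,t}+\varepsilon\sum_{j\in\mathcal N_i}w_{ij}Q(x_{j,t})-\alpha\varepsilon\nabla f_i(x_{i,t}).\tag{2}$$

The weights $w_{ij}$ are scalars, except in Section IV-B, where they are $p\times p$ matrices. To cover both cases, we let them be $k\times k$ blocks of a matrix $W$, with $k\in\{1,p\}$. An $nk\times nk$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_{p/k}$, which we suppress. Traces and Frobenius norms refer to the $nk\times nk$ matrix.

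Let $W_D$ be the block diagonal part of $W$. Let $\mathbf x_t$ and $\xi_t$ stack the iterates and the errors $Q(x_{i,t})-x_{i,t}$, and put $F(\mathbf x)=\sum_if_i(x_i)$. Then

$$\mathbf x_{t+1}=\mathbf x_t-\varepsilon(I-W)\mathbf x_t-\alpha\varepsilon\nabla F(\mathbf x_t)+\varepsilon(W-W_D)\xi_t.\tag{3}$$

We write $\mathbf x^*=[x^*;\dots;x^*]$ and $e_t=\mathbf x_t-\mathbf x^*$. Let $\mathcal C$ be the subspace of vectors whose $n$ blocks are equal, and let $\Pi$ be the orthogonal projection onto it. Define

$$s(W)=\min_{v\perp\mathcal C,\ \|v\|=1}\|(I-W)v\|,\qquad d(W)=\frac{\|I-W_D\|_F}{\sqrt n},\qquad \chi(W)=\frac{d(W)}{s(W)},$$

with $\chi=\infty$ if $s=0$.

The gap $s$ measures how well the network resists the conflicting local gradients. The quantity $d$ measures the noise that reaches the network average. Indeed, for scalar weights with unit column sums, the error of node $j$ enters $\sum_ix_{i,t+1}$ with coefficient $\varepsilon(1-w_{jj})$. We therefore want $s$ large and $d$ small.

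## III. QDGD with Circulating Weights

A *circulation* is a real skew-symmetric $nk\times nk$ matrix $S$ that vanishes on $\mathcal C$ and has $S_{ij}=0$ unless $j\in\mathcal N_i$. In particular, its diagonal blocks are zero. It has *full rank* if $\ker S=\mathcal C$.

Let $\Lambda$ be the Laplacian of $\mathcal G$, divided by twice the maximum degree and tensored with $I_k$. Then $0\preceq\Lambda\preceq I$ and $\ker\Lambda=\mathcal C$, so any circulation can be scaled to satisfy $S^\top S\preceq\Lambda$. For such an $S$ and $0<\theta\le1$, we propose the weights

$$W_\theta=I-\tfrac12\left(\theta S+\theta^2\Lambda\right).\tag{4}$$

Both $W_\theta$ and $W_\theta^\top$ fix $\mathcal C$ pointwise. Also $\|W_\theta\|\le1$, because $v^\top Sv=0$ gives

$$\|W_\theta v\|^2\le\|v\|^2-\theta^2v^\top\Lambda v+\tfrac12\theta^2\|Sv\|^2+\tfrac12\theta^4\|\Lambda v\|^2\le\|v\|^2 .$$

Suppose $S$ has full rank, with least singular value $s_0>0$ on $\mathcal C^\perp$. For $\theta\le s_0/2$,

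$$s(W_\theta)\ge\tfrac12(\theta s_0-\theta^2)\ge\tfrac14\theta s_0,\qquad d(W_\theta)\le\tfrac14\sqrt k\,\theta^2.\tag{5}$$

Thus $\chi(W_\theta)\to0$ as $\theta\to0$.

> **Algorithm 1: QDGD with circulating weights, at node $i$**
>
> **Require:** horizon $T$, and a full-rank circulation $S$ with $S^\top S\preceq\Lambda$.
> 1. Set $\theta=\tau^{1/10}$, $\varepsilon=\tau^{3/5}$ and $\alpha=\tau^{2/5}/\mu$, where $\mu$ is the strong convexity constant. Set $x_{i,0}=0$.
> 2. For $t=0,\dots,T-1$, broadcast $Q(x_{i,t})$ and apply (2) with $W=W_\theta$.
> 3. Return $x_{i,T}$.

*Remark 1.* The term $\theta S$ rotates disagreement, which keeps the local gradients from building it up. It adds no noise to the average. The much smaller term $\theta^2\Lambda$ dissipates the noise in the other directions. The cancellation relies on all neighbors receiving the same message, and would fail for independent noise on each link.

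**Example 1.** On a ring with cyclic shift $P$, we have $\Lambda=(2I-P-P^\top)/4$ and may take $S=(P-P^\top)/4$. Each node gives weight $(\theta^2+\theta)/8$ to one neighbor and $(\theta^2-\theta)/8$ to the other. The normal matrix $I-W_\theta$ has eigenvalues

$$\tfrac12\theta^2\sin^2(\phi/2)+\tfrac{\mathrm i}{4}\theta\sin\phi,\qquad \phi\in\tfrac{2\pi}{n}\mathbb Z.\tag{6}$$

For odd $n$, the circulation has full rank. For even $n$, its kernel also contains the alternating vector, which corresponds to $\phi=\pi$.

## IV. Convergence Analysis

Fix constants $0<\mu\le L$, $R,\zeta,\sigma>0$ and $\eta\ge0$, and put $\kappa=L/\mu$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $\|x^*\|\le R$ and $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$.

**Assumption 3.** Each call to $Q$ uses independent randomness, and for every $x$,
$$\mathbb E\,Q(x)=x,\qquad \mathbb E\|Q(x)-x\|^2\le\sigma^2+\eta^2\|x\|^2 .$$

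**Assumption 4.** We have $w_{ij}=0$ for distinct non-adjacent $i,j$. Both $W$ and $W^\top$ fix $\mathcal C$ pointwise, and $\|W\|\le1$. The step-sizes are positive and satisfy $\varepsilon(1+\alpha L)\le1$.

Assumption 3 contains both quantizer classes of [1]. Assumption 4 admits the symmetric matrices used there and all nonnegative doubly stochastic matrices on $\mathcal G$.

Let $\mathcal E_T(W,\varepsilon,\alpha)$ be the supremum of $\frac1n\sum_i\mathbb E\|x_{i,T}-x^*\|^2$ over all objectives and quantizers satisfying Assumptions 1–3. Let $\mathcal E_T^*(\mathcal G)$ be its infimum over all parameters satisfying Assumption 4. These parameters may depend on $T$, but they stay constant during the run, as in [1].

**Theorem 1.** *For scalar weights, as $T\to\infty$,*

$$\mathcal E^*_T(\mathcal G)=\begin{cases}\Theta\big((\log T/T)^{3/5}\big)&\text{if $\mathcal G$ is factor-critical,}\\[2pt] \Theta\big((\log T/T)^{1/2}\big)&\text{otherwise.}\end{cases}$$

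*Algorithm 1 attains the first rate. If $W$ is required to be symmetric, or required to be nonnegative, the optimal error is $\Theta((\log T/T)^{1/2})$ on every graph.*

Every Hamiltonian graph of odd order is factor-critical. No graph of even order is, and no bipartite graph is. Large Erdős–Rényi graphs with a fixed edge probability are Hamiltonian with high probability, so their exponent is decided by the parity of $n$.

### A. Proof of Theorem 1

The first lemma bounds the error in terms of $s$ and $d$ alone. Put $\bar\sigma^2=\sigma^2+16n\eta^2R^2$.

**Lemma 1.** *Let Assumptions 1–4 hold, with $s=s(W)>0$, $d=d(W)$ and $\varepsilon(1+\alpha L)\le1/2$. Suppose that*

$$\Delta:=\kappa\left[\frac{2\alpha\zeta}{s}+\bar\sigma d\sqrt{\frac{\varepsilon}{n\alpha\mu}}+\bar\sigma\sqrt{2\varepsilon}\Big(\sqrt k+\frac ds\Big)\right]\le R.\tag{7}$$

*Then, from any possibly random start with $\|e_0\|_{\rm r}\le2R$, and for all $t\ge0$,*
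$$\|e_t\|_{\rm r}\le(1-\alpha\varepsilon\mu)^t\|e_0\|_{\rm r}+\Delta .$$

*Proof.* See Appendix A. ∎

The next lemma gives lower bounds that are uniform over the parameters.

**Lemma 2.** *There are $T_0$ and $c>0$ such that, for all $T\ge T_0$ and all $(W,\varepsilon,\alpha)$ satisfying Assumption 4:*

*(a)* $\ \mathcal E_T\ge\min\Big\{R^2T^{-1/3},\ \dfrac{\sigma\zeta}{23\mu}\,\chi(W)\sqrt{\dfrac{\tau}{nk}}\Big\}$.

*(b)* $\ \mathcal E_T\ge c\tau^{3/5}$. *If $(n-1)k$ is odd, then $\mathcal E_T\ge c\tau^{1/2}$.*

*Part (b) remains true if the condition $\|W\|\le1$ is weakened to spectral radius at most one.*

*Proof.* See Appendix B. ∎

So neither the exponent $3/5$ nor the parity obstruction depends on the norm condition. It remains to decide when $\chi$ can be small.

**Lemma 3.** *Let $W$ satisfy Assumption 4. If $\mathcal G$ has no full-rank circulation, then $\chi(W)\ge c$ for a constant $c>0$ depending only on $\mathcal G$ and $k$. For $k=1$ and any graph, $\chi(W)\ge1-1/n$ if $W$ is symmetric, and $\chi(W)\ge1/2$ if $W$ is nonnegative.*

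**Lemma 4.** *For $k=1$, a full-rank circulation exists if and only if $\mathcal G$ is factor-critical.*

*Proof of Lemmas 3 and 4.* See Appendix C. ∎

We can now prove Theorem 1. Suppose $\mathcal G$ is factor-critical. Lemma 4 supplies the circulation for Algorithm 1, whose step-sizes satisfy $\alpha\varepsilon\mu=\tau$. By (5), the three terms of (7) are

$$O(\alpha/\theta),\qquad O\big(\theta^2\sqrt{\varepsilon/\alpha}\big),\qquad O(\sqrt\varepsilon),$$

and each is $O(\tau^{3/10})$. Since $(1-\tau)^T\le1/T$, Lemma 1 gives $\mathcal E_T=O(\tau^{3/5})$. Lemma 2(b) gives the matching lower bound.

On any graph, take the symmetric nonnegative matrix $W=I-\Lambda/2$, with $\varepsilon=\tau^{3/4}$ and $\alpha=\tau^{1/4}/\mu$. Lemma 1 gives $\mathcal E_T=O(\tau^{1/2})$. If $\mathcal G$ is not factor-critical, or if $W$ must be symmetric or nonnegative, Lemmas 3 and 4 bound $\chi(W)$ away from zero. Lemma 2(a) then gives $\Omega(\tau^{1/2})$. ∎

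### B. Extension to matrix-valued weights

The parity obstruction disappears if a node may rotate pairs of coordinates of the vectors it receives. This needs no extra communication. A different obstruction remains. For $X\subseteq[n]$, write $\mathcal N(X)=\bigcup_{i\in X}\mathcal N_i$, and consider the condition

$$|\mathcal N(X)|>|X|\quad\text{for every nonempty proper subset }X\subset[n].\tag{8}$$

It holds for complete graphs with $n\ge3$ and fails for all bipartite graphs.

**Theorem 2.** *Let $p$ be even and allow arbitrary $p\times p$ weights satisfying Assumption 4. Then $\mathcal E_T^*(\mathcal G)=\Theta(\tau^{3/5})$ if (8) holds, and $\mathcal E_T^*(\mathcal G)=\Theta(\tau^{1/2})$ otherwise.*

*Proof.* See Appendix D. ∎

### C. Extension to averaged iterates

We return to scalar weights. The last term of (7) comes from oscillating noise, which averaging the iterates [20] can remove. For even $T$, let node $i$ output $\frac2T\sum_{t=T/2+1}^Tx_{i,t}$. Define $\widehat{\mathcal E}^*_T(\mathcal G)$ as before, using this output and restricting the $f_i$ to be quadratic. Their Hessians may differ.

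**Theorem 3.** *If $\mathcal G$ is factor-critical, then $\widehat{\mathcal E}_T^*(\mathcal G)=O(\log T/T)$. This is attained by (4) with $\theta=\sqrt\tau$, a small constant $\varepsilon$, and $\alpha=\tau/(\mu\varepsilon)$. On every other graph, $\widehat{\mathcal E}_T^*(\mathcal G)=\Omega(T^{-1/2})$.*

The usual doubling device removes both the logarithms in the upper bounds and the need to know $T$.

**Corollary 1.** *Let $\mathcal G$ be factor-critical and $j_0$ sufficiently large. Run (2) in consecutive stages $j=j_0,j_0+1,\dots$, where stage $j$ has $2^j$ iterations and uses $2^{-j}$ in place of $\tau$.*

*(a) With the parameters of Algorithm 1, the mean squared error at time $t$ is $O(t^{-3/5})$.*

*(b) With the parameters of Theorem 3 and quadratic objectives, the average over a stage ending at time $t$ has mean squared error $O(1/t)$.*

*Proof of Theorem 3 and Corollary 1.* See Appendix E. ∎

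For quadratic objectives, part (b) matches the order obtained in [11], [12], without dual or tracking variables.

## V. Optimal Weights for Reducing the Communication Cost

We now fix a scalar matrix $W$ and tune only the step-sizes. The bound in [1] involves the spectral gap and $\|W-W_D\|$. The next result shows that the error is governed by $\chi(W)$, up to a factor that does not depend on the network.

**Theorem 4.** *Let $\eta=0$, and let $W$ satisfy Assumption 4 with $s(W)>0$. For all large $T$,*

$$\frac1{23}\ \le\ \frac{\inf_{\varepsilon,\alpha}\mathcal E_T(W,\varepsilon,\alpha)}{(\sigma\zeta/\mu)\,\chi(W)\sqrt{\tau/n}}\ \le\ 8\kappa^2+o(1).$$

*Proof.* We have $d>0$, since $d=0$ and $\|W\|\le1$ would force $W=I$. The lower bound is Lemma 2(a). For the upper bound, set $\varepsilon=\tau/(\alpha\mu)$ and choose $\alpha$ to equalize the first two terms in the bracket of (7). Then $\alpha=\Theta(\tau^{1/4})$, and the square of their sum is $8(\sigma\zeta/\mu)\chi\sqrt{\tau/n}$. The third term and the initial error contribute $o(\tau^{1/4})$ to $\|e_T\|_{\rm r}$. ∎

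Each iteration costs one quantized vector per node. At high accuracy, the communication cost therefore scales as $\chi(W)^2$, up to logarithms and factors depending on $\kappa$.

Moving weight uniformly to the diagonal replaces $I-W$ by a multiple of itself and leaves $\chi$ unchanged. It gives no gain in this regime, however noisy the quantizer is. A circulation can give a large gain even when the exponent stays at $1/2$, as we show next.

## VI. Numerical Examples

The following values come from closed forms rather than simulation.

| Graph | Weights allowed | $\inf_W\chi(W)$ | Optimal exponent |
|---|---|---|---|
| Ring, $n=50$ | symmetric | $1/(2\sin^2(\pi/50))\approx126.8$ | $1/2$ |
| Complete, $n=50$ | symmetric | $0.98$ | $1/2$ |
| Ring, $n=50$ | Assumption 4 | $0.5$ | $1/2$ |
| Ring, $n=51$ | Assumption 4 | $0$ | $3/5$ |

For the first row, test the positive semidefinite matrix $I-W$ on $v_j=e^{2\pi\mathrm ij/n}$. This gives
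$$s\le2\sin^2(\pi/n)\operatorname{tr}(I-W)/n\le2\sin^2(\pi/n)\,d,$$
with equality for $W=I-\Lambda/2$. The second row follows from Lemma 3, with equality for $W=\mathbf 1\mathbf 1^\top/n$.

On an even ring, the alternating vector $v$ satisfies $(I-W)v=2(I-W_D)v$ for every admissible $W$, so $s\le2d$. Conversely, take $\theta\le2/n$ in Example 1. For $\phi\notin\pi\mathbb Z$, the eigenvalue (6) has modulus at least $\theta/n\ge\theta^2/2$. Hence $s=\theta^2/2$ and $d=\theta^2/4$, which proves the third row. The last row follows from (5).

By using only the edges of a Hamiltonian cycle, every Hamiltonian graph therefore attains $\chi\le1/2$. This is smaller than any symmetric matrix attains on the complete graph.

## VII. Conclusion

We determined the best rate that QDGD can reach on any connected graph through the choice of its weights and constant step-sizes. The exponent is $3/5$ on factor-critical graphs and $1/2$ on all others. Our lower bounds concern recursion (2) with constant parameters, and do not constrain other algorithms or arbitrary time-varying schedules.

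Two questions remain open here. One is the classification for matrix weights in odd dimension $p\ge3$. The other is the optimal rate of the averaged iterates on factor-critical graphs for non-quadratic objectives.

## Appendix A: Proof of Lemma 1

Throughout the appendices, we write

$$\gamma=\alpha\varepsilon,\quad a=\gamma\mu,\quad M=\varepsilon(I-W),\quad D=\varepsilon(I-W_D),\quad A=D-M,\quad B=(1-a)I-M,$$

and $g=\nabla F(\mathbf x^*)$, which lies in $\mathcal C^\perp$. We have $\Pi M=M\Pi=0$. Each block $D_{jj}/n$ appears $n$ times in $\Pi D$, so

$$\Pi A=\Pi D,\qquad\|\Pi D\|_F=\|D\|_F/\sqrt n=\varepsilon d.\tag{9}$$

With $b=1-a-\varepsilon\ge0$, we have $B=bI+\varepsilon W$ and $\|B\|\le1-a$. If $s>0$, the pseudoinverse satisfies $MM^+=M^+M=I-\Pi$ and $\|M^+\|=1/(\varepsilon s)$.

**Reduction to a linear recursion.** Let $\psi(v)=\nabla F(\mathbf x^*+v)-g-\mu v$. This is the gradient of a convex $(L-\mu)$-smooth function, and $\psi(0)=0$. Equation (3) becomes

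$$e_{t+1}=\Phi(e_t)-\gamma g+A\xi_t,\qquad\Phi(v)=\varepsilon Wv+\big(bv-\gamma\psi(v)\big).$$

Since $\gamma(L-\mu)\le b$, the expression in parentheses is the gradient of a convex $b$-smooth function. Hence $\Phi$ is $(1-a)$-Lipschitz.

Using the same noise, define $u_0=0$ and $u_{t+1}=Bu_t-\gamma g+A\xi_t$. Then $e_{t+1}-u_{t+1}=\Phi(e_t)-\Phi(u_t)-\gamma\psi(u_t)$, so

$$\|e_{t+1}-u_{t+1}\|_{\rm r}\le(1-a)\|e_t-u_t\|_{\rm r}+a(\kappa-1)\|u_t\|_{\rm r}.$$

Iterating and adding $\|u_t\|_{\rm r}$ gives

$$\|e_t\|_{\rm r}\le(1-a)^t\|e_0\|_{\rm r}+\kappa\max_{j\le t}\|u_j\|_{\rm r}.\tag{10}$$

**The mean of $u_t$.** The matrix $\sum_{j<t}B^jM=I-B^t-a\sum_{j<t}B^j$ has norm at most $2$. Since $g=MM^+g$,

$$\Big\|\gamma\sum_{j<t}B^jg\Big\|_{\rm r}\le\frac{2\alpha\zeta}{s}.\tag{11}$$

**The noise in $u_t$.** Suppose $\mathbb E\|\xi_{i,j}\|^2\le\bar\sigma^2$ for all nodes $i$ and all times $j<t$. The errors are uncorrelated across nodes and times, so

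$$\Big\|\sum_{j<t}B^{t-1-j}A\xi_j\Big\|_{\rm r}\le\frac{\bar\sigma}{\sqrt n}\Big(\sum_{j\ge0}\|B^jA\|_F^2\Big)^{1/2}.\tag{12}$$

Write $A=\Pi D+MY$, where $Y=M^+D-I$ satisfies $\|Y\|_F\le\sqrt n\,(d/s+\sqrt k)$. By (9), $\sum_j\|B^j\Pi D\|_F^2\le\varepsilon^2d^2/a$.

For the other part, the standard identity for averaged nonexpansive maps gives

$$\|Bv\|^2=(b+\varepsilon)\big(b\|v\|^2+\varepsilon\|Wv\|^2\big)-b\varepsilon\|v-Wv\|^2\le\|v\|^2-\frac b\varepsilon\|Mv\|^2 .$$

As $b\ge1/2$, telescoping yields $\sum_j\|MB^jv\|^2\le2\varepsilon\|v\|^2$. Apply this to the columns of $Y$, noting that $M$ and $B$ commute. The right side of (12) is then at most

$$\bar\sigma d\sqrt{\varepsilon/(n\alpha\mu)}+\bar\sigma\sqrt{2\varepsilon}\,(\sqrt k+d/s).$$

Together with (10) and (11), this proves the claim at time $t$, given the noise bound at earlier times.

That bound follows by induction. The claim at time $j$ gives $\|e_j\|_{\rm r}\le3R$. Hence $\mathbb E\|x_{i,j}\|^2\le16nR^2$, and Assumption 3 gives $\mathbb E\|\xi_{i,j}\|^2\le\bar\sigma^2$. ∎

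## Appendix B: Proof of Lemma 2

Take $f_i(x)=\frac\mu2\|x-x^*\|^2+\langle g_i,x\rangle$, with $\|x^*\|=R$, $g\perp\mathcal C$ and $\|g\|^2=n\zeta^2$. Take any unbiased quantizer whose error has covariance $(\sigma^2/p)I$ at every input. Additive Gaussian noise is one example. Rounding with triangular dither to a grid of spacing $2\sigma/\sqrt p$ is another [21].

Now $e_{t+1}=Be_t-\gamma g+A\xi_t$ and $e_0=-\mathbf x^*$. The contribution of $e_0$ lies in $\mathcal C$, that of $g$ lies in $\mathcal C^\perp$, and the noise is centered. Maximizing over $g$ and writing $\mathcal E=\mathcal E_T$, we get

$$\mathcal E\ge R^2(1-a)^{2T}+\frac{\zeta^2a^2}{\mu^2}\Big\|\sum_{t<T}B^t\big|_{\mathcal C^\perp}\Big\|^2+\frac{\sigma^2}{nk}\sum_{t<T}\|B^tA\|_F^2.\tag{13}$$

We may assume $\mathcal E\le R^2T^{-1/3}$, since otherwise all the claims hold for large $T$. Choose $T_0\ge64$ with $RT_0^{-1/6}<\zeta/(4\mu)$. The first term of (13) gives $1-a\le e^{-\tau/6}$, so

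$$a\ge\tau/12,\qquad(1-a)^T\le1/2.\tag{14}$$

Projecting the third term onto $\mathcal C$ and using (9) gives

$$\mathcal E\ge\frac{\sigma^2\varepsilon^2d^2}{nk}\sum_{t<T}(1-a)^{2t}\ge\frac{3\sigma^2\varepsilon^2d^2}{8nka}.\tag{15}$$

**Part (a).** Choose a unit vector $v\perp\mathcal C$ with $\|Mv\|=\varepsilon s$. The operator $\sum_{t<T}B^t$ maps $(I-B)v$, whose norm is at most $a+\varepsilon s$, to $v-B^Tv$, whose norm is at least $1/2$. Hence

$$\sqrt{\mathcal E}\ge\frac{\zeta a}{2\mu(a+\varepsilon s)}.$$

By the choice of $T_0$, this forces $\varepsilon s>a$. Therefore

$$\mathcal E\ge\frac{\zeta^2a^2}{16\mu^2\varepsilon^2s^2}.\tag{16}$$

Multiplying (15) by (16) and using (14) gives $\mathcal E^2\ge\sigma^2\zeta^2\chi^2\tau/(512\mu^2nk)$. This proves (a).

**Part (b).** Replace $\|W\|\le1$ by the condition that $W$ has spectral radius at most one. Inequalities (13)–(15) are unaffected, and (15) says

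$$\|D\|_F^2\le Ca\mathcal E.\tag{17}$$

Let $m$ be an eigenvalue of $M$ on $\mathcal C^\perp$. The corresponding eigenvalue $\beta=1-a-m$ of $B$ satisfies $|\beta|\le b+\varepsilon=1-a$. All eigenvalues of $M$ have nonnegative real part, so

$$0\le\operatorname{Re}m\le\operatorname{tr}M=\operatorname{tr}D\le\sqrt{nk}\,\|D\|_F.\tag{18}$$

The operator norm in (13) is at least $|1-\beta^T|/|1-\beta|\ge1/(2(a+|m|))$. Arguing as for (16),

$$a^2\le C\mathcal E|m|^2.\tag{19}$$

If $(n-1)k$ is odd, then $\mathcal C^\perp$ has odd dimension, and $m$ can be chosen real. Then (17)–(19) give $a^2\le Ca\mathcal E^2$, that is, $\mathcal E\ge c\sqrt a$. For any $n$ and $k$, the same conclusion holds if $|m|\le2\|D\|_F$.

It remains to treat $|m|>2\|D\|_F$. Let $y$ be a unit vector with $y^*M=my^*$. Then $\|y^*A\|=\|y^*D-my^*\|\ge|m|/2$. Also $1-|\beta|^2\le2(a+\operatorname{Re}m)$. Consequently,

$$\sum_{t<T}\|B^tA\|_F^2\ge\frac{|m|^2}{4}\cdot\frac{1-|\beta|^{2T}}{1-|\beta|^2}\ge\frac{3|m|^2}{32(a+\operatorname{Re}m)}.$$

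With (13), (17) and (18), this gives $|m|^2\le C\mathcal E(a+\sqrt{a\mathcal E})$. Substituting in (19),

$$a^2\le C\mathcal E^2\big(a+\sqrt{a\mathcal E}\big).$$

Thus $\mathcal E\ge c\min\{a^{1/2},a^{3/5}\}=ca^{3/5}$. In every case, (14) completes the proof. ∎

## Appendix C: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $I-W=\Sigma+K$, with $\Sigma$ symmetric and $K$ skew-symmetric. Since $\|W\|\le1$, we have $\Sigma\succeq0$. Hence $\|\Sigma\|\le\operatorname{tr}(I-W)\le n\sqrt k\,d$.

The matrix $K$ belongs to the space of skew-symmetric matrices that vanish on $\mathcal C$ and have zero blocks at distinct non-adjacent pairs. On this finite-dimensional space, the kernel of the linear map $K\mapsto K_D$ consists exactly of the circulations. There is therefore a circulation $S$ with
$$\|K-S\|\le C\|K_D\|_F\le C\sqrt n\,d .$$
If $S$ does not have full rank, some unit vector $v\perp\mathcal C$ satisfies $Sv=0$. Then $s\le\|\Sigma\|+\|K-S\|\le C'd$.

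Now let $k=1$. If $W$ is symmetric, then $(n-1)s\le\operatorname{tr}(I-W)\le nd$. If $W$ is nonnegative, then $\sum_{j\ne i}w_{ij}^2\le(1-w_{ii})^2$, so $(n-1)s^2\le\|I-W\|_F^2\le2nd^2$. ∎

**Proof of Lemma 4.** We use Tutte's matrix [17]. Let $S^{(i)}$ denote $S$ with row and column $i$ deleted.

Suppose $S$ is a full-rank circulation and $S^{(i)}y=0$. Extend $y$ by $y_i=0$. The vector $Sy$ vanishes outside coordinate $i$, and its coordinates sum to zero. Hence $Sy=0$, so $y$ is constant and therefore zero. Thus $S^{(i)}$ is nonsingular. It has even order and a nonzero Pfaffian, and any nonzero term of the Pfaffian is a perfect matching of $\mathcal G-i$.

Conversely, let $\mathcal G$ be factor-critical, so that $n$ is odd. Let $Z$ be the skew-symmetric matrix with one variable for each edge. Each $\det Z^{(i)}$ is a nonzero polynomial: set the variables to one on a perfect matching of $\mathcal G-i$ and to zero elsewhere. Choose real values at which none of these polynomials vanishes.

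As $n$ is odd, $Z$ is singular. A nonzero kernel vector has no zero coordinate, because every $Z^{(i)}$ is nonsingular. The kernel is therefore spanned by a single such vector $y$. The matrix $S=\operatorname{diag}(y)Z\operatorname{diag}(y)$ is a full-rank circulation. ∎

## Appendix D: Proof of Theorem 2

Construction (4), Lemmas 1 and 2, and the first claim of Lemma 3 hold for $k=p$. By the argument of Section IV-A, it suffices to show that, for even $k$, a full-rank circulation exists if and only if (8) holds.

**Necessity.** Let $X$ be nonempty and proper. A full-rank circulation is injective on vectors supported on $X$. It maps them to vectors supported on $\mathcal N(X)$ whose blocks sum to zero. Comparing dimensions gives $k|X|\le k(|\mathcal N(X)|-1)$.

**Sufficiency.** Let $Z$ be the $n\times n$ matrix with an independent variable at each ordered adjacent pair and zeros elsewhere. By (8) and Hall's theorem, the pattern left after deleting any row and any column has a perfect matching. So every cofactor of $Z$ is a nonzero polynomial, and every variable occurs in $\det Z$.

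The polynomial $\det Z$ is irreducible over $\mathbb C$. This is a classical theorem of Frobenius (see [19]), and we recall the argument. The determinant is homogeneous of degree one in each row and each column. In a factorization, all variables of a row or column therefore belong to the same factor. If a factor contains exactly the rows in $X$, it contains exactly the columns in $\mathcal N(X)$, so its degree equals both $|X|$ and $|\mathcal N(X)|$. By (8), $X$ is empty or all of $[n]$.

The determinant divides no cofactor, by degree, and hence does not divide their product. By the Nullstellensatz, there are complex values at which $\det Z=0$ and no cofactor vanishes. At these values, $\operatorname{adj}Z=yz^\top$, where $y$ and $z$ have no zero coordinates, $Zy=0$ and $z^\top Z=0$. The matrix $U=\operatorname{diag}(z)Z\operatorname{diag}(y)$ has zero row and column sums and a nonzero leading minor of order $n-1$.

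Put $U_1=(U-U^*)/2$ and $U_2=(U+U^*)/(2\mathrm i)$. Both are skew-Hermitian, are supported on the edges, and annihilate $\mathbf 1$. The leading minor of order $n-1$ of $U_1+tU_2$ is a polynomial in $t$ that is nonzero at $t=\mathrm i$. It is therefore nonzero at some real $t$. For this $t$, the matrix is skew-Hermitian with kernel $\mathbb C\mathbf 1$. Replacing each entry $u+\mathrm iv$ by
$$\begin{pmatrix}u&-v\\ v&u\end{pmatrix}\otimes I_{k/2}$$
gives a full-rank circulation. ∎

## Appendix E: Proofs of Theorem 3 and Corollary 1

**Upper bound.** Fix $\varepsilon\le1/4$ with $\kappa\bar\sigma\sqrt{2\varepsilon}\le R/2$. For small $a$, take $\theta=\sqrt a$ and $\alpha=a/(\mu\varepsilon)$. By (4) and (5),

$$\|M^+\|=O(a^{-1/2}),\qquad\|A\|=O(a^{1/2}),\qquad\|D\|=O(a).$$

Condition (7) holds for small $a$. So, whenever $\|e_0\|_{\rm r}\le2R$, the vectors $e_t$, $\nabla F(\mathbf x_t)$ and $\xi_t$ are bounded in $\|\cdot\|_{\rm r}$, uniformly in $t$ and $a$. Applying $M^+$ to (3) gives

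$$(I-\Pi)e_t=M^+(e_t-e_{t+1})-\gamma M^+\nabla F(\mathbf x_t)+M^+A\xi_t.\tag{20}$$

Let $C_t$ be deterministic matrices, indexed by a finite interval, such that

$$\sum_t\|C_t\|=O(1),\qquad\max_t\|C_t\|+\sum_t\|C_{t+1}-C_t\|=O(a).$$

Multiply (20) by $C_t$ and sum. Summation by parts bounds the first term by $O(a\cdot a^{-1/2})$. The triangle inequality gives the same bound for the second. The third has orthogonal summands, so it is $O((\sum_t\|C_t\|^2)^{1/2})$. Hence

$$\Big\|\sum_tC_t(I-\Pi)e_t\Big\|_{\rm r}=O(\sqrt a).\tag{21}$$

In particular, the average of $(I-\Pi)e_t$ over any window of length at least $1/a$ has norm $O(\sqrt a)$.

For quadratic objectives, $\nabla F(\mathbf x_t)=g+He_t$ with $\mu I\preceq H\preceq LI$. Put $J=\Pi-\gamma\Pi H\Pi$, so that $\|J\|\le1-a$. Then

$$\Pi e_{t+1}=J\Pi e_t-\gamma\Pi H(I-\Pi)e_t+\Pi D\xi_t .$$

Unroll this recursion up to time $t$. The noise contributes $O(\|D\|/\sqrt a)=O(\sqrt a)$. The middle term has coefficients $C_j=\gamma J^{t-1-j}\Pi H$, which satisfy

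$$\|C_j\|\le\kappa a(1-a)^{t-1-j},\qquad\|C_{j+1}-C_j\|\le\kappa^2a^2(1-a)^{t-2-j}.$$

Thus (21) applies, and

$$\|\Pi e_t\|_{\rm r}\le(1-a)^t\|\Pi e_0\|_{\rm r}+O(\sqrt a).\tag{22}$$

Take $a=\tau$. For $t\ge T/2$ we have $(1-a)^t\le T^{-1/2}$. By (21) and (22), the averaged output has mean squared error $O(\tau)$.

**Lower bound.** Use the quadratic instances of Appendix B. Let $\mathcal E$ be the worst-case error of the averaged output, and assume again that $\mathcal E\le R^2T^{-1/3}$. The initial error contributes at least $R^2(1-a)^{2T}$. Hence $(1-a)^{T/4}\le T^{-1/24}\le1/2$ for large $T$.

The proof of (16) now applies with $B^T$ replaced by $\frac2T\sum_{t=T/2+1}^TB^t$, whose norm is at most $1/2$.

For $T/2\le j\le3T/4$, the error $\xi_j$ enters the consensus component of the output with coefficient

$$\frac{2}{aT}\big(1-(1-a)^{T-j}\big)\,\Pi D .$$

The scalar factor is at least $1/(aT)$, and there are at least $T/4$ such indices. By (9), $\mathcal E\ge\sigma^2\varepsilon^2d^2/(4na^2T)$. Multiplying by (16) gives

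$$\mathcal E\ge\frac{\sigma\zeta\,\chi(W)}{8\mu\sqrt{nT}}.$$

Lemmas 3 and 4 complete the proof of Theorem 3. ∎

**Proof of Corollary 1.** In stage $j$ we have $a=2^{-j}$, so $(1-a)^{2^j}\le e^{-1}$. Condition (7) holds in all stages if $j_0$ is large. Since $2R/e+R<2R$, every stage starts with error at most $2R$.

For (a), let $r_j$ be the norm $\|\cdot\|_{\rm r}$ of the error at the start of stage $j$. Lemma 1 gives $r_{j+1}\le e^{-1}r_j+C2^{-3j/10}$. Since $e^{-1}<2^{-3/10}$, we get $r_j=O(2^{-3j/10})$. Lemma 1 gives the same order throughout the stage, during which $t\le2^{j+1}$.

For (b), apply the same argument to (22), using $e^{-1}<2^{-1/2}$. It gives $\|\Pi e_t\|_{\rm r}=O(2^{-j/2})$ throughout stage $j$. By (21), the stage average of $(I-\Pi)e_t$ satisfies the same bound. ∎
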